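\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\ind}{\mathbf{1}}

\title{Multi-Differential Fairness Auditor for\\ Arbitrary Collections of Sub-populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An audit of a black box classifier is most useful when it says who is harmed. Gitiaux and Rangwala search a collection $\C$ of sub-populations for the worst violation of multi-differential fairness by repeated risk minimization. Their guarantee presupposes that every member of $\C$ has size at least $\alpha$. This paper removes that hypothesis. Our auditor, \textbf{mdta}, returns a decision tree over $\C$ whose size is nearly $\alpha$ or more, and whose violation is, up to $\epsilon$, at least that of every member of size at least $\alpha$. With the other parameters fixed, it uses $O(\epsilon^{-2}\ln|\C|)$ labeled samples, some unlabeled data, and $\widetilde O(\ln|\C|)$ unconstrained minimizations. We also determine how short the description of the victims can be. With $Q\gtrsim\ln^2|\C|$ minimizations, combining $\Theta(1+\ln|\C|/\ln Q)$ members of $\C$ is necessary and sufficient. In particular, returning a single member takes $|\C|^{\Omega(1)}$ minimizations.
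\end{abstract}

\section{Introduction}

Courts, lenders and employers rely on classifiers whose design they do not disclose. A person who wants to contest such a classifier needs to point to a group that is treated differently because of a sensitive attribute. The group has to be large enough for the evidence to be reliable, and it has to be defined by characteristics of its members.

Gitiaux and Rangwala \cite{GR} formalize this task with a collection $\C$ of admissible groups and a minimum size $\alpha$. Their main result, Theorem 3.5, states that the worst violation of multi-differential fairness can be found within $\epsilon$, with probability $1-\eta$, from $O(\epsilon^{-2}\log|\C|\log(4/\eta))$ samples. The number of weighted risk minimizations does not depend on $|\C|$.

That theorem assumes that $\C$ is \emph{$\alpha$-strong}, so that all its members are large. Halfspaces, conjunctions and the other classes on which one runs a learner contain small groups, and are therefore not $\alpha$-strong. The argument in \cite{GR} itself compares each iterate with the empty group. Discarding the small members does not help, since it turns ordinary risk minimization into a constrained problem. We ask what can be achieved with ordinary risk minimization over an arbitrary $\C$.

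Our results are the following:
\begin{itemize}
\item \textbf{mdta}, a multi-differential tree auditor, matches the worst-case violation over any finite collection, with an arbitrarily small relative loss of size (Theorem \ref{thm:main}). Its output is a deterministic decision tree whose tests are members of $\C$. The number of tests does not depend on $\epsilon$.
\item For a given number $Q$ of minimizations, the number of tests is optimal in $|\C|$ and $Q$ up to a constant factor, even among arbitrary Boolean combinations (Theorem \ref{thm:lower} and Corollary \ref{cor:tight}). Thus the single-member conclusion of \cite{GR} cannot survive without the $\alpha$-strong hypothesis.
\item With $\widetilde O(\ln|\C|)$ minimizations, \textbf{mdta} uses $O(\ln^2|\C|)$ unlabeled points. Both orders are optimal up to powers of $\ln\ln|\C|$ for auditors that run the learner on sampled points and combine its answers.
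\end{itemize}

\paragraph{Related Work}
Three lines of work are close to ours. First, auditing for rich collections of groups was tied to agnostic learning in \cite{KNRW,HKRR}. There the disparity is multiplied by the size of the group, which makes the objective linear but lets a large, mildly affected group outrank a smaller, severely affected one. Hsu, Huang and Juba \cite{HHJ} do impose a size constraint, and their reduction calls a learner for halfspaces of a prescribed mass. Cherian and Cand\`es \cite{CC} study simultaneous inference over groups.

Secondly, constrained learning is commonly reduced to unconstrained learning by Lagrangian duality \cite{ABDLW,CJS} or by post-processing a multicalibrated predictor \cite{HLRY}. For binary decisions these methods are in general randomized. In an audit, a coin would then decide who counts as a victim. Hashing the features removes the coin \cite{CGN}, but the resulting group is not described by $\C$. The deterministic guarantees of \cite{CPCR} need a non-atomic distribution and a class that approximates a richer one. To our knowledge, no earlier reduction returns a group described by members of an arbitrary $\C$ alone, with a description length independent of the accuracy.

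Thirdly, we borrow several tools. Optimizing a ratio through linear problems is classical \cite{Dink}. Guessing the heavy elements and then patching two Lagrangian solutions comes from budgeted optimization \cite{RG,BBGS}, where the structure of spanning trees, matchings or matroids supplies the patch. Here the learner has to discover it. Trading random linear queries for approximation quality is familiar from computing diameters of convex bodies \cite{BGKKLS}. Our lower bound uses the interpolation norm of \cite{MS}.

\section{Sub-populations and Multi-Differential Fairness}

\paragraph{Preliminary}
An individual is a random triple $(X,S,Y)$, made of auditing features $X\in\mathcal X$ with law $P$, a sensitive attribute $S$ and the classifier's outcome $Y$. A \emph{labeled} sample shows the triple. An \emph{unlabeled} sample shows only $X$. We fix the value $s$ and the outcome $y$ under audit. As in Algorithm 1 of \cite{GR}, re-balancing weights $u$ are part of the input. For $G\subset\mathcal X$ let
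\[
A(G)=E\big[u(X)\ind\{X\in G,S=s,Y=y\}\big],\qquad B(G)=Pr[X\in G,S\neq s,Y=y].
\]

\begin{defn}(Worst-Case Violation)
The \emph{size} of $G$ is $\sigma(G)=Pr[X\in G,Y=y]$, and its \emph{violation} is $\delta(G)=\ln(A(G)/B(G))$. For a finite collection $\C\subset2^{\mathcal X}$, the worst-case violation is
\[
\delta_m=\max\{\delta(G):G\in\C,\ \sigma(G)\geq\alpha\}.
\]
We write $G^*$ for a fixed maximizer.
\end{defn}

For the importance weights $u(x)=Pr[S\neq s|x]/Pr[S=s|x]$, the violation is the logarithm of $Pr[Y=y|S=s,G]/Pr[Y=y|S\neq s,G]$ in the re-balanced distribution. This is the quantity audited in \cite{GR}. We call $\C$ $\alpha$-strong if all its members have size at least $\alpha$. The definition in \cite{GR} asks this of both outcomes, while we constrain only the audited one.

\paragraph{Assumptions}
The auditor knows a number $h\geq\max(1,\ln|\C|)$ and the following bounds.
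\begin{assumption}\label{ass}
The weights lie in $[1/\Lambda,\Lambda]$. Some member of $\C$ has size at least $\alpha$, and $0\leq\delta_m\leq L$, where $L\geq1$.
\end{assumption}
Implicit constants depend only on $\Lambda$, unless other parameters are said to be fixed. We make no other assumption on the classifier or on $P$, which may have atoms.

\paragraph{Access to the Collection}
The auditor reaches $\C$ through an \emph{oracle}. Given points $x_i$ and reals $\omega_i$, it returns a member $G$ that maximizes $\sum_i\omega_i\ind_G(x_i)$, breaking ties by an arbitrary fixed rule. This is $0$--$1$ risk minimization with labels $\mathrm{sign}(\omega_i)$ and weights $|\omega_i|$.

\begin{defn}(Tree over $\C$)
A tree with $k$ tests is a subset of $\mathcal X$ computed by a binary decision tree with at most $k$ internal nodes, each asking whether $x$ belongs to some member of $\C$.
\end{defn}

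\section{Fairness Diagnostics: Violations of a Given Size}

There are three obstacles. (i) The oracle optimizes linear functions, so it can keep answering with groups that are too small or too large. (ii) Some heavy regions cannot be divided evenly by any member of $\C$. (iii) Duality gives a mixture of groups, and we need a group. We take them in turn.

Let $\rho\in(0,1/2]$ be the tolerated relative loss of size, and let $r\geq1$ be a parameter that trades oracle calls for tests. Set
\[
\theta=\frac{\alpha\rho}{100},\qquad N=\frac1\theta,\qquad
\tau=\min\Big\{\theta,\frac{r}{h+100r}\Big\},\qquad
\ell=\Big\lceil\frac{48}{\tau}\ln\frac1\theta\Big\rceil .
\]
Note that $N\leq1/\tau\leq\ell$.

\subsection{Splitting by Agnostic Learning}

Let $\mu$ be a probability measure with finite support. A set $G$ is a \emph{$t$-splitter} of $\mu$ if $t\leq\mu(G)\leq1-t$. This two-sided condition is not a linear objective, but a random linear objective can enforce it.

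The procedure $\textsc{Split}(\mu)$ sets $\beta=\tau/6$ and draws $\phi$ uniformly from $\{\tau,2\tau,4\tau,\dots\}\cap(0,1/2]$. It draws $\lceil r\phi/\beta^2\rceil$ independent points from $\mu$, with empirical measure $\mu'$, and defines
\[
V(G)=\mu(G)-(1+\beta/\phi)\,\mu'(G).
\]
It then asks the oracle to maximize either $V$ or $-V$, according to a fair coin. A tiny group cannot have a high score $V$. A nearly full group pays the surcharge $\beta/\phi$. An intermediate group beats both whenever it happens to be under-sampled.

\begin{lem}\label{lem:split}
If $\C$ contains a $\tau$-splitter of $\mu$, then $\textsc{Split}(\mu)$ returns a $(\tau/48)$-splitter with probability at least $p=e^{-162r}/(4\log_2(1/\tau))$.
\end{lem}

\subsection{Cores and Bundles}

Algorithm \ref{alg:part}, started at $U=\mathcal X$, applies \textsc{Split} to the empirical measure $\widetilde P$ of $n$ unlabeled points. It looks at neither $S$ nor $Y$. It produces a partition of $\mathcal X$ into \emph{cells}. Each cell $U$ consists of light \emph{pieces} and of a possibly empty \emph{core} $K_U$ on which \textsc{Split} has given up.

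\begin{algorithm}[t]
\caption{$\textsc{Partition}(U)$}\label{alg:part}
\begin{algorithmic}[1]
\STATE $K\gets U$
\WHILE{$\widetilde P(K)>\theta$}
\STATE Run $\textsc{Split}(\widetilde P(\cdot\,|K))$ at most $\lceil p^{-1}\ln(8N\ell/\eta)\rceil$ times, until it returns a $(\tau/48)$-splitter $G$.
\STATE If it never does, declare $U$ a cell with core $K$ and \textbf{return}.
\STATE Let $W$ be the lighter of $K\cap G$ and $K\setminus G$ under $\widetilde P$.
\STATE If $\widetilde P(W)>\theta$, forget the pieces of $U$, run \textsc{Partition} on $U\cap G$ and on $U\setminus G$, and \textbf{return}.
\STATE Declare $W$ a piece of $U$ and set $K\gets K\setminus W$.
\ENDWHILE
\STATE Declare $K$ a last piece, and $U$ a cell with empty core.
\end{algorithmic}
\end{algorithm}

Within each cell we merge pieces into \emph{bundles}, closing a bundle as soon as its $\widetilde P$-mass exceeds $\theta$. The bundles and the core are the \emph{blocks} of the cell. For a non-empty core, let $b_U(G)\in\{0,1\}$ be the majority value of $\ind_G$ on $K_U$ under $\widetilde P$, and let
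\[
E_U(G)=\{x\in K_U:\ind_G(x)\neq b_U(G)\}.
\]

\begin{lem}\label{lem:part}
\textsc{Partition} executes line 3 at most $2N\ell$ times. It produces at most $N$ cells, each with at most $\ell$ executions of line 7 and at most $N+2$ blocks. For a suitable $n=O((\ell h+\ln(1/\eta))/\theta)$, the following hold with probability $1-\eta/2$:
\begin{enumerate}[(i)]
\item for every non-empty core and every $G\in\C$, $\widetilde P(E_U(G)|K_U)\leq\tau$ and $P(E_U(G))\leq3\theta$;
\item every bundle $W$ has $P(W)\leq5\theta$.
\end{enumerate}
\end{lem}

\subsection{Patching under a Size Constraint}

Hats denote empirical versions on $m$ labeled samples, drawn independently of the unlabeled ones. For a target ratio $\lambda\in(0,e^L]$, define the \emph{gain} and its tolerance by
\[
\hat\nu_\lambda(G)=\frac{\hat A(G)-\lambda\hat B(G)}{\Lambda e^L},\qquad
\zeta=\frac{\epsilon\alpha}{20\Lambda^2e^L}.
\]
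Both $|\hat\nu_\lambda(G)|$ and $\hat\sigma(G)$ are at most $\hat P(G)$. We look for a large set with non-negative gain among the following.

\begin{defn}(Patchwork)
A patchwork coincides with a member of $\C$ on each cell but one, and this member may depend on the cell. On the remaining cell there are two members $F,F'$ such that it coincides with $F$ or with $F'$ on each block.
\end{defn}

\paragraph{Pins}
The two members have to take the same side on the core. To arrange this, draw for each non-empty core $\lceil e^{3r}\ln(6N/\eta)\rceil$ independent \emph{pin sets}, each made of $\lceil h+r\rceil$ independent points from $\widetilde P(\cdot|K_U)$. A pin set and a bit $b$ define a \emph{pinned class}: the members whose indicator equals $b$ at as many pins as possible. If the core is empty, the only pinned class is $\C$.

\paragraph{Lists}
Fix a cell $U$ and one of its pinned classes. For $\kappa\in[0,2/\theta]$, let $F_\kappa$ maximize $(\hat\nu_\lambda+\kappa\hat\sigma)(F\cap U)$ over that class. This is one oracle call: add the weight $(2b-1)4/\theta$ at each pin, which exceeds the range of the objective in absolute value. Start with $\kappa=0$ and $\kappa=2/\theta$. Query the midpoint of two consecutive values $\kappa<\kappa'$ as long as
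\begin{equation}\label{eq:bisect}
\kappa'-\kappa>\zeta\quad\text{and}\quad\hat\sigma(F_{\kappa'}\cap U)-\hat\sigma(F_\kappa\cap U)>\theta\hat P(U).
\end{equation}
The \emph{list} of $U$ gathers the answers over all its pinned classes. A patchwork is \emph{listed} if on each cell it uses members from that cell's list.

\begin{lem}\label{lem:patch}
Suppose that (i) and (ii) of Lemma \ref{lem:part} hold, and that $m$ is at least a large constant times $(h+\ln(N/\eta))/\theta$. With probability $1-\eta/3$, for every $\lambda\in(0,e^L]$ some listed patchwork $H$ satisfies
\[
\hat\nu_\lambda(H)\geq\hat\nu_\lambda(G^*)-\zeta,\qquad\hat\sigma(H)\geq\hat\sigma(G^*)-15\theta .
\]
\end{lem}

The best listed patchwork can be computed without the oracle. Enumerate the exceptional cell and the pair $F,F'$. What remains is to choose one option for each other cell and for each block, and sizes and gains add up. Sizes are multiples of $1/m$, so dynamic programming finds the largest gain for each size in polynomial time.

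\subsection{\textbf{mdta} Auditor}

Say that $H$ \emph{certifies} $\lambda$ if $\hat\nu_\lambda(H)\geq0$ and $\hat\sigma(H)\geq(1-\rho/2)\alpha$. Algorithm \ref{alg:main} assembles the three steps.

\begin{algorithm}[t]
\caption{\textbf{mdta}}\label{alg:main}
$\textsc{Test}(\lambda)$:
\begin{algorithmic}[1]
\STATE Ask the oracle for a maximizer $G$ of $\hat\nu_\lambda$. If $\hat\nu_\lambda(G)<0$, \textbf{fail}. If $G$ certifies $\lambda$, \textbf{return} $G$.
\STATE If this has not been done yet, run $\textsc{Partition}(\mathcal X)$ and draw the pins.
\STATE Build the lists. \textbf{Return} a listed patchwork that certifies $\lambda$, or \textbf{fail} if there is none.
\end{algorithmic}
\textbf{Main:} On the grid $\ln\lambda\in\{-\epsilon/4,0,\epsilon/4,\dots\}\cap(-\infty,L]$, find by binary search a value where \textsc{Test} succeeds and whose successor fails or is off the grid. Output the set returned there.
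\end{algorithm}

\begin{thm}\label{thm:main}
Let $\C$ be any finite collection satisfying Assumption \ref{ass}. Let $0<\epsilon\leq\rho\leq1/2$, $\eta\in(0,1/2]$ and $r\geq1$. With probability $1-\eta$, \textbf{mdta} outputs a tree $H$ over $\C$ such that
\[
\delta(H)\geq\delta_m-\epsilon\qquad\text{and}\qquad\sigma(H)\geq(1-\rho)\alpha .
\]
The numbers of tests, oracle calls, labeled samples and unlabeled samples are at most
\begin{align*}
k&=O\Big(\Big(\frac hr+\frac1{\alpha\rho}\Big)\ln\frac1{\alpha\rho}\Big),&
Q&=e^{O(r)}\,\frac{k}{\alpha\rho}\Big(L+\ln\frac k{\epsilon\eta}\Big)^3,\\
m&=O\Big(\frac{e^L}{\alpha\epsilon^2}\Big(\frac h{\alpha\rho}+\ln\frac1\eta\Big)\Big),&
n&=O\Big(\frac{kh+\ln(1/\eta)}{\alpha\rho}\Big).
\end{align*}
The running time is polynomial in $Q$, $m$ and $n$.

If $\C$ is $\alpha$-strong, then with the same probability $H\in\C$ and $|\delta(H)-\delta_m|\leq\epsilon$, after $O(\ln(L/\epsilon))$ calls and with no unlabeled data.
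\end{thm}

For fixed $\alpha,\rho,L$ the labeled sample size is $O(\epsilon^{-2}(h+\ln(1/\eta)))$, no more than in \cite{GR}. The last sentence of the theorem is ordinary fractional programming, and we include it to show that their conclusion is retained under their hypothesis. In general the guarantee is one-sided, because a tree can be treated worse than every large member of $\C$.

\section{Lower Bounds}

\subsection{Synthetic Instance}

Let $\alpha\leq1/3$ and $\mathcal X=\{x_0,x_1\}\cup Z$, with $Z$ finite. The set $Z$ has mass $\alpha$, spread uniformly. The point $x_1$ has mass $1.2\alpha$, and $x_0$ has the rest. The event $S=s$ is a fair coin independent of $X$, and $u\equiv1$. The classifier outputs $y$ everywhere on $Z$, never at $x_0$, and at $x_1$ exactly when $S=s$. A set $H$ that contains a fraction $g$ of $Z$ satisfies
\begin{equation}\label{eq:inst}
\sigma(H)\leq(0.6+g)\alpha,\qquad\delta(H)\leq\ln(1+1.2/g),
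\end{equation}
with equalities if $x_1\in H$. A good answer therefore contains $x_1$ and an intermediate fraction of $Z$. We hide a random half of $Z$ behind sets that are almost empty or almost full. For $\omega\in\mathbb R^Z$, write $\omega(F)=\sum_{i\in F}\omega_i$.

\begin{lem}\label{lem:hide}
For integers $k\geq1$ and $r\geq3$, there are a set $Z$ of $z\geq1000$ points and a family $\mathcal F$ of subsets, each with at most $z/(8k)$ points, such that $\ln|\mathcal F|=O(kr)$ and the following holds. For every $\omega\in\mathbb R^Z$, a uniformly random $T\subset Z$ satisfies
\[
Pr\Big[\omega(T)>\max_{F\in\mathcal F}\max\{\omega(F),\omega(Z\setminus F)\}\Big]\leq e^{-r}.
\]
If this is required only for $\omega$ with at most $n_0$ non-zero entries, one can instead have $\ln|\mathcal F|=O(\sqrt{rn_0}\ln(2k))$.
\end{lem}

\subsection{Oracle Calls vs. Description Length}

\begin{thm}\label{thm:lower}
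There is an absolute constant $c$ with the following property. Let $\alpha\leq1/3$, $k\geq1$ and $Q\geq2$. Consider a randomized auditor with unlimited samples and time that makes at most $Q$ oracle calls. Suppose that either
\begin{enumerate}[(i)]
\item $h\geq ck\ln Q$; or
\item each call involves at most $n_0$ points, and $h\geq c\sqrt{n_0\ln Q}\,\ln(2k)$.
\end{enumerate}
Then there are a balanced distribution, a collection with $\ln|\C|\leq h$ and $\ln3\leq\delta_m\leq\ln4$, and an oracle for it, on which the following event has probability at most $1/5$: the output $H$ is a Boolean function of $k$ members of $\C$, with $\sigma(H)\geq3\alpha/4$ and $\delta(H)\geq\delta_m-1/5$.
\end{thm}

\begin{cor}\label{cor:tight}
Fix $\alpha\leq1/3$, $\epsilon\leq\rho\leq1/5$, $L\geq2$ and $\eta\leq1/2$. Consider auditors that meet the size and violation guarantees of Theorem \ref{thm:main} whenever $\ln|\C|\leq h$, with a Boolean function of $k$ members and with $Q$ calls.
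\begin{enumerate}[(i)]
\item If $Q$ is at least a large constant times $h^2$, the smallest achievable $k$ is $\Theta(1+h/\ln Q)$.
\item An auditor that combines only members returned by the oracle needs $Q=\Omega(h/\ln(2h))$.
\item If $Q$ and $k$ are polynomial in $h$, some call involves $\Omega(h^2/\ln^3(2h))$ points.
\end{enumerate}
\end{cor}

At $r=1$, \textbf{mdta} makes $\widetilde O(h)$ calls on $O(h^2)$ points, which matches (ii) and (iii) up to powers of $\ln h$. Part (iii) also explains the unlabeled data. Re-weighting only the $O(h)$ labeled samples cannot suffice.

\section{Conclusion}

This paper shows that an unconstrained learner for $\C$ is enough to describe a group of nearly the required size that is harmed at least as much, up to $\epsilon$, as the worst-treated large member of $\C$. The price is a description that combines about $\ln|\C|/\ln Q$ members, and no auditor limited to the oracle can avoid it.

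Our analysis is theoretical, takes the weights as given, and makes no attempt to optimize constants. Two questions remain open: (i) the optimal dependence of the description length on $\alpha$ and $\rho$; and (ii) whether the factor $1/(\alpha\rho)$ in front of $h$ in the labeled sample size can be removed without lengthening the description.

\section{Appendix}

\paragraph{Lemma \ref{lem:split}}
We use the reverse Chernoff bound of Klein and Young \cite{KY}. If $\bar X$ is the average of $j$ independent Bernoulli$(f)$ variables, with $f,a\in(0,1/2]$ and $a^2fj\geq3$, then $Pr[\bar X\leq(1-a)f]\geq e^{-9a^2fj}$.

\begin{proof}
Let $G$ be a $\tau$-splitter. Maximizing $-V$ over $\C$ is the same as maximizing $V$ over the complements of its members, and complements of splitters are splitters. So we may assume that $f=\mu(G)\in[\tau,1/2]$. With probability at least $1/(2\log_2(1/\tau))$, the coin selects $V$ and $\phi\leq f<2\phi$. Condition on this. Put $\gamma=\beta/\phi\in[2\beta,1/6]$ and $j=\lceil r\phi/\beta^2\rceil\leq2r\phi/\beta^2$.

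Take $a=3\beta/f\leq1/2$. Then $a^2fj=9\beta^2j/f\in[4.5r,18r]$. Hence $\mu'(G)\leq f-3\beta$ with probability at least $e^{-162r}$, and in that case
\[
V(G)\geq3\beta-\gamma f\geq\beta .
\]

Now let $F\in\C$ have $\mu(F)>1-\beta/8$. The number of draws outside $F$ has mean at most $j\gamma/16$. A binomial variable reaches a level $t$ of at least six times its mean with probability at most $2^{-t}$. Also $j\gamma/2\geq r/(2\beta)\geq3h+300r$. So, except with probability $e^h2^{-3h-300r}\leq e^{-162r}/2$, every such $F$ has $\mu'(F)\geq1-\gamma/2$, and hence
\[
V(F)\leq1-(1+\gamma)(1-\gamma/2)<0 .
\]

Both events hold with probability at least $e^{-162r}/2$. The oracle's answer $F$ then has $\mu(F)\geq V(F)\geq\beta$ and $\mu(F)\leq1-\beta/8$. Finally, $\beta/8=\tau/48$.
\end{proof}

\paragraph{Lemma \ref{lem:part}}
\begin{proof}
Every set passed to \textsc{Partition} has $\widetilde P$-mass above $\theta$, and the cells are disjoint. So there are at most $N$ cells and fewer than $2N$ invocations. Line 7 multiplies $\widetilde P(K)$ by at most $1-\tau/48$, so each invocation enters its loop at most $\ell$ times. Bundles have $\widetilde P$-mass at most $2\theta$. In each cell, all but one have mass above $\theta$. This gives the counts.

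Suppose that line 3 is executed while $\C$ contains a $\tau$-splitter of $\widetilde P(\cdot|K)$. By Lemma \ref{lem:split}, given the past, all attempts fail with probability at most $\eta/(8N\ell)$. Thus, with probability $1-\eta/4$, no core has a $\tau$-splitter. This is the first inequality of (i).

Each bundle and each set $E_U(G)$ is a tree with $t=\lfloor N\rfloor+\ell+1$ tests. Listing the nodes in preorder shows that there are at most $(|\C|+2)^{2t+1}=e^{O(\ell h)}$ such trees. For a fixed set $E$, Chernoff's bound gives $Pr[P(E)>2\widetilde P(E)+\theta]\leq e^{-n\theta/8}$. So with probability $1-\eta/4$, all these trees satisfy $P(E)\leq2\widetilde P(E)+\theta$. Since $\tau\leq\theta$, the remaining claims follow.
\end{proof}

\paragraph{Lemma \ref{lem:patch}}
\begin{proof}
We first fix two events that do not depend on $\lambda$. For a fixed set $E$, Bernstein's inequality gives $Pr[\hat P(E)>2P(E)+\theta]\leq e^{-3m\theta/8}$. The partition is independent of the labeled sample. So with probability $1-\eta/6$,
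\begin{equation}\label{eq:mass}
\hat P(E_U(G))\leq7\theta\quad\text{and}\quad\hat P(W)\leq11\theta
\end{equation}
for all non-empty cores, all $G\in\C$ and all bundles $W$.

Consider a non-empty core, and let $b=b_U(G^*)$ and $q=\lceil h+r\rceil$. Call a pin set \emph{good} if $\ind_{G^*}=b$ at all its pins, while no member $G$ with $b_U(G)\neq b$ has $\ind_G=b$ at all of them. Since $\tau q\leq r$ and $\tau\leq1/200$, a pin set is good with probability at least
\[
(1-\tau)^q-e^h\tau^q\geq e^{-2r}-e^{-5r}\geq e^{-3r}.
\]
So with probability $1-\eta/6$, every non-empty core has a good pin set. Let $\mathbb D_U$ be the pinned class of that set and of the bit $b$, or $\C$ if the core is empty. It contains $G^*$, and its members share their majority value on the core. By \eqref{eq:mass},
\begin{equation}\label{eq:block}
\hat P\big((F\triangle F')\cap W\big)\leq14\theta\quad\text{for all }F,F'\in\mathbb D_U\text{ and all blocks }W\text{ of }U.\end{equation}

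\emph{One cell.} Fix $\lambda$ and $U$. Write $v(F)=\hat\nu_\lambda(F\cap U)$, $w(F)=\hat\sigma(F\cap U)$ and $M=\hat P(U)$. We claim that there are listed $F,F'\in\mathbb D_U$ and $t\in[0,1]$ with
\begin{equation}\label{eq:mix}
tv(F)+(1-t)v(F')\geq v(G^*)-\zeta M,\qquad
tw(F)+(1-t)w(F')\geq w(G^*)-\theta M .
\end{equation}
If $w(F_0)\geq w(G^*)$, then $F_0$ alone works. Otherwise, let $\kappa$ be the largest queried value with $w(F_\kappa)<w(G^*)$. The optimality of $F_\kappa$ gives
\[
2M\geq v(F_\kappa)-v(G^*)\geq\kappa\big(w(G^*)-w(F_\kappa)\big)\geq0 .
\]
If $\kappa=2/\theta$, this shows that $F_\kappa$ alone works. If not, let $\kappa'$ be the next queried value, so that $w(F_{\kappa'})\geq w(G^*)$. One of the conditions in \eqref{eq:bisect} fails. If the second fails, $F_\kappa$ again works. If the first fails, then
\[
(v+\kappa w)(F_{\kappa'})\geq(v+\kappa'w)(F_{\kappa'})-\zeta M\geq(v+\kappa w)(G^*)-\zeta M .
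\]
The same lower bound holds for $F_\kappa$. The mixture of $F_\kappa$ and $F_{\kappa'}$ whose $w$-value is $w(G^*)$ therefore satisfies \eqref{eq:mix}.

\emph{Rounding.} Sum \eqref{eq:mix} over the cells. The coefficients $(t_U)$ give total gain at least $\hat\nu_\lambda(G^*)-\zeta$ and total size at least $\hat\sigma(G^*)-\theta$. Maximize the gain over all coefficient vectors with the same total size. This is a linear program on a cube with one additional equation, so some optimum has at most one fractional coordinate. The corresponding cell is the exceptional one. If there is none, choose any cell.

Give each block of that cell its own coefficient, initially equal to the cell's, and repeat the argument. At most one block remains fractional. Round its coefficient to $0$ or $1$ so as not to decrease the gain. By \eqref{eq:block}, the size drops by at most $14\theta$. The result is the required listed patchwork.
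\end{proof}

\paragraph{Theorem \ref{thm:main}}
\begin{proof}
For the analysis, generate the partition and the pins in advance. They do not depend on the labeled sample.

\emph{Estimation.} There are at most $N|\C|^{N+1}2^{N+2}=e^{O(Nh)}$ patchworks. Let $\epsilon_1=\epsilon/(100\Lambda)$. For $\psi\in\{A,B,\sigma\}$, the value $\hat\psi(H)$ is an average of variables in $[0,\Lambda]$ with variance at most $\Lambda\psi(H)$. By Bernstein's inequality,
\begin{equation}\label{eq:uc}
|\hat\psi(H)-\psi(H)|\leq\epsilon_1\big(\psi(H)+\alpha e^{-L}\big)
\end{equation}
fails with probability at most $2\exp(-m\epsilon_1^2\alpha e^{-L}/(3\Lambda))$. For the stated $m$, it holds with probability $1-\eta/6$ for all three $\psi$, all patchworks and all members of $\C$. Since $\epsilon\leq\rho$, this $m$ is also large enough for Lemma \ref{lem:patch}. From now on, assume \eqref{eq:uc} and the conclusions of Lemmas \ref{lem:part} and \ref{lem:patch}. Together they have probability at least $1-\eta$. For $\lambda\leq e^L$, \eqref{eq:uc} implies, at each of these sets,
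\begin{equation}\label{eq:err}
|(\hat A-\lambda\hat B)-(A-\lambda B)|\leq\epsilon_1(A+\lambda B+2\alpha).
\end{equation}
We also use the inequality $\sigma\leq\Lambda(A+B)$.

\emph{\textsc{Test} succeeds if $\ln\lambda\leq\delta_m-\epsilon/4$.} At $G^*$ we have $A\geq B$, and hence $\alpha\leq2\Lambda A$. Moreover $A-\lambda B\geq(1-e^{-\epsilon/4})A\geq\epsilon A/5$. The error in \eqref{eq:err} is at most $6\Lambda\epsilon_1A\leq\epsilon A/10$. Therefore
\[
\hat\nu_\lambda(G^*)\geq\frac{\epsilon A(G^*)}{10\Lambda e^L}\geq\zeta,
\]
and line 1 does not fail. By \eqref{eq:uc}, $\hat\sigma(G^*)\geq(1-2\epsilon_1)\alpha$. Since $2\epsilon_1\alpha+15\theta\leq\rho\alpha/2$, the patchwork of Lemma \ref{lem:patch} certifies $\lambda$.

In particular, \textsc{Test} succeeds at the first grid point. Binary search maintains a successful lower end, and an upper end that fails or is off the grid, so it needs no monotonicity. It stops at a value with $\ln\lambda\geq\delta_m-\epsilon/2$.

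\emph{The output is correct.} The output $H$ certifies this $\lambda$, and $\lambda\geq1/2$. By \eqref{eq:uc},
\[
\sigma(H)\geq\frac{1-\rho/2-\epsilon_1}{1+\epsilon_1}\,\alpha\geq(1-\rho)\alpha\geq\frac\alpha2 .
\]
Hence $2\alpha\leq8\Lambda(A+\lambda B)$ at $H$, and \eqref{eq:err} gives $A-\lambda B\geq-0.09\epsilon(A+\lambda B)$. It follows that
\[
\delta(H)\geq\ln\lambda-\ln\frac{1+0.09\epsilon}{1-0.09\epsilon}\geq\ln\lambda-\frac\epsilon4\geq\delta_m-\epsilon .
\]

\emph{Resources.} To evaluate a patchwork, locate the cell with fewer than $N$ tests in total. Each ordinary cell needs one more test. The exceptional cell needs at most $\ell$ tests to locate the piece or the core, and one more for each of the at most $\ell+1$ outcomes. So we can take $k=2\lceil N\rceil+2\ell+1$, which has the stated order.

\textsc{Partition} makes $e^{O(r)}N\ell\ln^2(\ell/\eta)$ calls. Within a pinned class, $\hat\sigma(F_\kappa\cap U)$ lies in $[0,\hat P(U)]$ and is non-decreasing in $\kappa$, as one sees by adding two optimality inequalities. So at most $N$ intervals are bisected at each depth, and the class costs $O(N\ln(N/\zeta))$ calls. There are $O(Ne^{3r}\ln(N/\eta))$ pinned classes and $O(\ln(L/\epsilon))$ values of $\lambda$. Since $N\leq k$ and $\ln(N/\zeta)=O(L+\ln(k/\epsilon))$, the bound on $Q$ follows. All other computations are the polynomial-time ones described above.

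\emph{The $\alpha$-strong case.} By \eqref{eq:uc}, every member has $\hat\sigma\geq(1-2\epsilon_1)\alpha$. So \textsc{Test} always ends at line 1, after one call. The output is a member of size at least $\alpha$, and thus $\delta(H)\leq\delta_m$.
\end{proof}

\paragraph{Lemma \ref{lem:hide}}
\begin{proof}
Define, with the second equality by convex duality,
\[
\Phi(\omega)=\max\{\langle\omega,x\rangle:\|x\|_\infty\leq1,\ \|x\|_2^2\leq2r\}
=\min_{\omega=a+b}\big(\|a\|_1+\sqrt{2r}\,\|b\|_2\big).
\]
Let $\xi_i=2\cdot\ind_T(i)-1$. Hoeffding's inequality for the optimal $b$ gives $Pr[\langle\omega,\xi\rangle>\Phi(\omega)]\leq e^{-r}$. Thus, with probability at least $1-e^{-r}$, we have $2\omega(T)\leq\omega(Z)+\Phi(\omega)$.

Suppose that $\mathcal F$ is closed under taking subsets and contains a set $F$ with
\begin{equation}\label{eq:cover}
\sum_{i\in F}|\omega_i|\geq\Phi(\omega).
\end{equation}
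Split $F$ into $F_+$ and $F_-$ according to the sign of $\omega$. Then $\omega(F_+)+\omega(Z\setminus F_-)\geq\omega(Z)+\Phi(\omega)$. On the event above, one of the two terms on the left is at least $\omega(T)$. It remains to arrange \eqref{eq:cover}.

\emph{Arbitrary $\omega$.} Let $R=8r$, $J=8k$ and $z=RJ^2$. Given an ordering of $Z$, layer $j\in\{0,\dots,J-1\}$ consists of the ranks in $(Rj^2,R(j+1)^2]$. Say that $F$ \emph{fits} the ordering if it has exactly $R$ points in each layer. A uniformly random set of $RJ=z/(8k)$ points fits with probability
\[
\frac{\prod_{j<J}\binom{R(2j+1)}R}{\binom{RJ^2}{RJ}}\geq\frac{(J!)^R}{(eJ)^{RJ}}\geq e^{-2RJ}.
\]
Draw $\lceil z^2e^{2RJ}\rceil$ such sets. The probability that some ordering is fitted by none of them is at most $z!\,e^{-z^2}<1$. Fix a successful draw, and let $\mathcal F$ consist of all subsets of the drawn sets. Then $\ln|\mathcal F|=O(RJ)=O(kr)$.

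Given $\omega$, order $Z$ by decreasing $|\omega_i|$, and take a fitting $F$. If $t\leq R$, it contains all the first $t$ points. If rank $t$ is in layer $j\geq1$, it contains at least $Rj\geq R(j+1)/2\geq\sqrt{2rt}$ of them. On the other hand, any $x$ in the definition of $\Phi$ has $\sum_{i\leq t}|x_i|\leq\min(t,\sqrt{2rt})$. So the partial sums of $\ind_F$ dominate those of $|x|$. Summation by parts gives \eqref{eq:cover}.

\emph{Sparse $\omega$.} Let $d=\lceil\sqrt{2rn_0}\rceil$ and $z=1000kd$, and let $\mathcal F$ consist of all sets of at most $d$ points. Then $\ln|\mathcal F|\leq d\ln(1000ek)$. On the support of $\omega$, a feasible $x$ has $\ell_1$ norm at most $d$ and entries in $[-1,1]$. So the $d$ points with the largest $|\omega_i|$ satisfy \eqref{eq:cover}.
\end{proof}

\paragraph{Theorem \ref{thm:lower}}
\begin{proof}
Take $r=\lceil\ln(10Q)\rceil$, and take $Z$ and $\mathcal F$ from the relevant part of Lemma \ref{lem:hide}. Use the synthetic distribution, with
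\[
\C_0=\big\{\{x_1\}\cup F,\ \{x_1\}\cup(Z\setminus F):F\in\mathcal F\big\},\qquad
\C_T=\C_0\cup\big\{\{x_1\}\cup T\big\},
\]
where $T\subset Z$ is uniformly random. For a large enough $c$, $\ln|\C_T|\leq h$. Fix an oracle for $\C_0$. The oracle for $\C_T$ gives the same answer unless $\{x_1\}\cup T$ is strictly better.

Call $T$ \emph{typical} if $0.4\leq|T|/z\leq0.6$. This has probability at least $1-2e^{-z/50}\geq0.99$. For typical $T$, \eqref{eq:inst} gives $\ln3\leq\delta_m\leq\ln4$. A successful output must then contain a fraction $g\in(1/8,7/8)$ of $Z$. Indeed, $g\leq1/8$ gives size at most $0.725\alpha$, and $g\geq7/8$ gives a violation below $\ln2.38<\ln3-1/5$.

Suppose that $H$ is a Boolean function of $k$ members of $\C_T$. Those that lie in $\C_0$ are all constant on a common set $Z'\subset Z$ of at least $7z/8$ points. So $H\cap Z'$ is one of $\emptyset$, $Z'$, $T\cap Z'$ and $Z'\setminus T$. If $g\in(1/8,7/8)$, only the last two are possible. Hence success forces $H$ to agree with $T$, or with its complement, on at least $7z/8$ points of $Z$.

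Now run the auditor against $\C_0$, with the same samples and coins. Its queries and its output are independent of $T$. The weights on $x_0$ and $x_1$ affect all members equally. So by Lemma \ref{lem:hide}, this run coincides with the run against $\C_T$ except with probability $Qe^{-r}\leq0.1$. By Hoeffding's inequality, its output has the required agreement with probability at most $2e^{-9z/32}\leq0.01$. Thus $T$ is typical and the auditor succeeds with probability at most $0.11$. For some typical $T$, the success probability is at most $0.11/0.99<1/5$.
\end{proof}

\paragraph{Corollary \ref{cor:tight}}
\begin{proof}
For the upper bound in (i), apply Theorem \ref{thm:main} with $r=\max(1,c'\ln Q)$ for a small constant $c'$. It uses $O(1+h/\ln Q)$ tests and $O(Q^{1/4}h\ln^3(2h))$ calls, which is at most $Q$. Theorem \ref{thm:lower}(i) gives $ck\ln Q>h$. This is the lower bound in (i), and it yields (ii) because there we may take $k\leq Q$. Part (iii) follows from Theorem \ref{thm:lower}(ii).
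\end{proof}

\end{document}
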